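# Convex Quadratic Bandits: Minimax Regret and the Cost of an Unknown Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of stochastic bandit optimization with an unknown convex quadratic loss. In dimension $d$ and over $T$ rounds, the known bounds were $\Omega(d\sqrt T)$ and $\tilde O(d^{3/2}\sqrt T)$. We show that the correct exponent is $5/4$. A two-stage algorithm has regret $O(d^{5/4}\sqrt T+d\sqrt{T\log T})$ on every convex body, and every algorithm has regret $\Omega(d^{5/4}\sqrt T)$ on the unit ball once $T\ge d^{7/2}$. On the ball, with an interior minimizer, we find the minimax regret up to absolute constants for every condition number $\kappa$ and every $T\le e^d$. Our lower bound also shows that the classical $d\sqrt{\kappa T}$ guarantee for smooth, strongly convex losses is optimal when $\kappa\le\sqrt d$ and $T\ge d^2\kappa^3$. Finally, for quadratics with fixed $\kappa$ in high dimension, we identify the exact constant in front of $d\sqrt T$. It is $(\kappa+1)/(2\sqrt\kappa)$ for $d^2\ll T\ll d^4$, and $1$ for $T\gg d^4$.

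## 1 Introduction

In a convex bandit problem, a learner chooses actions $x_1,\dots,x_T$ from a known convex body $K\subset\mathbb R^d$ and observes $y_t=f(x_t)+\varepsilon_t$. The convex loss $f$ is unknown, and the $\varepsilon_t$ are independent standard normal variables. Each action may depend on past observations and on a random seed. With $f^\star=\min_K f$, the regret is
$$R_T(f)=\mathbb E\sum_{t=1}^T\big(f(x_t)-f^\star\big).$$
We study the simplest nonlinear case, in which $f$ is a polynomial of degree at most two with Hessian $H\succeq0$.

For linear losses, the minimax regret is $d\sqrt T$ up to logarithms (Dani et al., 2008; Bubeck et al., 2012). A quadratic is linear in about $d^2$ features, which gives regret $\tilde O(d^2\sqrt T)$. Algorithms for general convex losses improve this to $\tilde O(d^{3/2}\sqrt T)$ at best (Lattimore and György, 2023; Fokkema et al., 2024). The efficient algorithm of Suggala et al. (2021) for adversarial quadratics has a larger power of $d$. The lower bound for quadratics is $\Omega(d\sqrt T)$ (Shamir, 2013). To our knowledge, the exponent of $d$ was known only to lie between $1$ and $3/2$.

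A related gap concerns conditioning. For smooth, strongly convex losses, gradient methods attain $\sqrt T$ regret (Agarwal et al., 2010; Hazan and Levy, 2014; Ito, 2020; Akhavan et al., 2020). The best of these bounds scale as $d\sqrt{\kappa T}$, where $\kappa$ is the condition number, whereas Shamir's lower bound does not grow with $\kappa$. For a quadratic with an interior minimizer, a learner who knows $H$ can remove $\kappa$ by changing coordinates. Yu et al. (2023) show that, for simple regret, ignorance of $H$ does not change the asymptotic rate. We determine its cost for cumulative regret at finite horizons.

The closest lower bounds are those of Rajaraman and Han (2026) and the preprint *On the Hidden Geometry and Minimax Regret in Stochastic Bandit Convex Optimization* (arXiv:2612.50388). They show that general convex losses are harder than linear ones, and the latter reaches the exponent $4/3$. We take from this work the idea of hiding the good actions near the graph of an unknown matrix. Those constructions penalize distance to the graph through a norm, so their losses are not quadratic.

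Our proof combines the van Trees inequality (Gill and Levit, 1995) with a bound on Fisher information in terms of regret. This technique has been used for pricing by Keskin and Zeevi (2014), for control by Ziemann and Sandberg (2022), and for linear bandits by Güçlü and Bose (2024). We apply it twice, on complementary subspaces selected by the data. When the loss has steep curvature $\lambda$ and shallow curvature $\nu$, the outcome is
$$\text{Regret}\ \gtrsim\ \min\Big\{\underbrace{\nu T}_{\text{do not learn}},\ \underbrace{d\sqrt{\lambda T/\nu}}_{\text{explore without }H},\ \underbrace{d^3/\lambda}_{\text{learn }H}\Big\}.\tag{1}$$
Our algorithms balance the same three costs.

### 1.1 Summary of Contributions

- *The minimax exponent:* The regret of convex quadratic bandits scales as $d^{5/4}\sqrt T$. Both the upper and the lower bound are new for this class.
- *A full phase diagram:* On the ball, we match upper and lower bounds jointly in $d$, $T$ and $\kappa$, without logarithmic factors.
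- *The role of conditioning:* For general smooth, strongly convex losses with $\kappa\le\sqrt d$, the factor $\sqrt\kappa$ is necessary at all large horizons.
- *Exact constants:* For quadratics with fixed $\kappa$, the leading constant changes at $T\asymp d^4$. We compute it on both sides.

### 1.2 Paper Organization

Section 2 gives the algorithm, and Section 3 outlines the results. Section 4 collects geometric facts, which Sections 5 and 6 use to prove the upper bounds. Section 7 proves the lower bound, and Section 8 extends it beyond quadratics. Section 9 derives the exact constants, and Section 10 concludes.

## 2 The Algorithm

Throughout, $d,T\ge2$ and $d_T=d+\log T$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. For matrices, $\|\cdot\|$ is the operator norm, and $\|x\|_A^2=x^\top Ax$. We write $\mathbb B$ for the unit ball and
$$S(\lambda)=\{x\in K:f(x)-f^\star\le\lambda\}.$$

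The first stage shrinks $K$ to approximately $S(\lambda)$. The second runs a linear bandit method on what remains, keeping its samples close enough together that curvature costs little. Both stages stop at the horizon.

A *spanner* of a convex body $K'$ consists of $m=2d+2$ points $p_i\in K'$ and an affine map $c:\mathbb R^d\to\mathbb R^m$ such that
$$\sum_ic_i(x)=1,\qquad \sum_ic_i(x)p_i=x,\qquad \|c(x)\|\le1\qquad\text{for all }x\in K'.$$

**Algorithm 1 (Localization).** The input is $\lambda\in(0,1]$. Let $J=\lceil\log_2(1/\lambda)\rceil$, $\lambda_j=2^{J-j}\lambda$ and $K_0=K$. For $j=1,\dots,J$:

1. Take a spanner of $K_{j-1}$, and let $N_j=\lceil144\,d_T/\lambda_j^2\rceil$.
2. For every ordered pair $(i,k)$, play each of $p_i$, $p_k$ and $(p_i+p_k)/2$ for $N_j$ fresh rounds. Let $\hat G_{ik}$ be the resulting sample estimate of
$$G_{ik}=2f\big(\tfrac{p_i+p_k}2\big)-\tfrac12f(p_i)-\tfrac12f(p_k).$$
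3. Set $\hat f(x)=c(x)^\top\hat Gc(x)$ and
$$K_j=\operatorname{conv}\{x\in K_{j-1}:\hat f(x)\le\min\nolimits_{K_{j-1}}\hat f+3\lambda_j\}.$$

Return $K'=K_J$.

Given a spanner of $K'$, define $\Gamma(u)=\sum_i(p_i-u)(p_i-u)^\top$.

**Algorithm 2 (Concentrated exponential weights).** The inputs are $K'$ and $\beta,\eta>0$, with $\gamma:=\eta m\le1/2$. For $t=1,2,\dots$:

1. Let $\bar x_t$ and $\Sigma_t$ be the mean and covariance of the density
$$\pi_t(x)\propto\exp\Big(-\tfrac\beta2\|x-p_1\|^2_{\Gamma(p_1)^{-1}}-\eta\sum_{s<t}\langle\hat g_s,x\rangle\Big),\qquad x\in K'.$$
2. Draw $X_t$ from $\pi_t$ with probability $1-\gamma$, and uniformly from the spanner otherwise.
3. Play $\bar x_t$, $(\bar x_t+X_t)/2$ and $X_t$, observing $y,y',y''$. Set $Y_t=4y'-y''-3y$.
4. Set $\hat g_t=M_t^{-1}(X_t-\bar x_t)Y_t$, where $M_t=(1-\gamma)\Sigma_t+(\gamma/m)\Gamma(\bar x_t)$.

Algorithm 2 adapts the exponential weights method of Bubeck et al. (2012). The link between Gaussian priors and Euclidean regularization is discussed by van der Hoeven et al. (2018).

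**Assumption 1 (Loss).** The loss $f$ is a convex quadratic with $\max_Kf-f^\star\le5$.

The constant $5$ is a convenient normalization. For the finer results we take $K=\mathbb B$ and consider two classes, indexed by $\mu\in[0,1]$:

- $\mathcal F(\mu)$ contains the $\mu$-strongly convex functions with $1$-Lipschitz gradient and a minimizer $\theta$ satisfying $\|\theta\|\le1/2$.
- $\mathcal Q(\mu)$ contains the quadratics in $\mathcal F(\mu)$.

We put $\kappa=1/\mu$, with $\kappa=\infty$ when $\mu=0$. The minimax regret $\mathscr R_T(\mathcal C)$ of a class $\mathcal C$ is the infimum over policies of $\sup_{f\in\mathcal C}R_T(f)$.

## 3 Theoretical Results

- On every convex body, Algorithms 1 and 2 give regret $O(d^{5/4}\sqrt T+d\sqrt{T\log T})$ (Theorem 5).

- For all $\mu\in[0,1]$ and $T\le e^d$, Theorems 7 and 11 give $\mathscr R_T(\mathcal Q(\mu))\asymp\Psi$, where
$$\Psi=\min\Big\{T,\ (dT)^{2/3},\ d^{5/4}\sqrt T,\ d\sqrt{\kappa T},\ d\sqrt T+d^{5/3}(\kappa T)^{1/3}\Big\}.\tag{2}$$
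The lower bound holds for every $T$. For $\mu=0$ and $T\ge d^{7/2}$, it equals $d^{5/4}\sqrt T$.

- For $\kappa\le\sqrt d$ and all $T\ge d^2\kappa^3$, Theorem 12 gives $\mathscr R_T(\mathcal F(\mu))\asymp d\sqrt{\kappa T}$.

- For fixed $\kappa$, Theorem 13 gives the limit of $\mathscr R_T(\mathcal Q(\mu))/(d\sqrt T)$ on each side of $T\asymp d^4$.

When $\kappa\le\sqrt d$, formula (2) has five phases.

| Horizon | Order of $\Psi$ |
|---|---|
| $T\le d^2$ | $T$ |
| $d^2\le T\le d^2\kappa^3$ | $(dT)^{2/3}$ |
| $d^2\kappa^3\le T\le d^4/\kappa$ | $d\sqrt{\kappa T}$ |
| $d^4/\kappa\le T\le d^4\kappa^2$ | $d^{5/3}(\kappa T)^{1/3}$ |
| $T\ge d^4\kappa^2$ | $d\sqrt T$ |

## 4 Geometric Properties of Sublevel Sets

Lemma 1 supplies spanners. Lemma 2 uses them to measure curvature, and Lemma 3 turns an approximate sublevel set into a preconditioner. The first lemma is an affine form of the volumetric spanners of Hazan and Karnin (2016), proved by the exchange argument of Bhaskara et al. (2023).

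**Lemma 1.** *Every convex body $K'$ has a spanner.*

*Proof.* Write $\tilde x=(1,x)$. Choose $p_1,\dots,p_m\in K'$ to maximize the determinant of $U=\sum_i\tilde p_i\tilde p_i^\top$, and let $\tau(x)=\tilde x^\top U^{-1}\tilde x$. Since $\sum_i\tau(p_i)=d+1$, some $i$ has $\tau(p_i)\le1/2$. Replacing this point by $x\in K'$ multiplies the determinant by
$$(1+\tau(x))(1-\tau(p_i))+(\tilde x^\top U^{-1}\tilde p_i)^2.$$
This factor is at most one, so $\tau(x)\le1$. The coefficients $c_k(x)=\tilde p_k^\top U^{-1}\tilde x$ satisfy $\sum_kc_k(x)\tilde p_k=\tilde x$ and $\|c(x)\|^2=\tau(x)$. ∎

**Lemma 2.** *Let $f$ be a convex quadratic with $\max_{K'}f-\min_{K'}f\le\omega$. For all $u,x\in K'$,*
$$\|x-u\|_{\Gamma(u)^{-1}}\le1,\qquad \operatorname{tr}(H\Gamma(u))\le8m\omega.$$

*Proof.* The matrix $Z$ with columns $p_i-u$ has full row rank. We have $x-u=Zc(x)$ and $\Gamma(u)=ZZ^\top$. The first claim follows because $Z^\top(ZZ^\top)^{-1}Z$ is an orthogonal projection. For the second, sum the inequalities
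$$\|p_i-u\|_H^2=4\big[f(p_i)+f(u)-2f(\tfrac{p_i+u}2)\big]\le8\omega.\qquad∎$$

**Lemma 3.** *Let $K=\mathbb B$, and let $f$ be a quadratic with $H\succeq\mu I$ and minimizer $\theta$, where $\|\theta\|\le1/2$. Suppose $0<\mu\le\lambda$ and $S(\lambda)\subseteq K'\subseteq S(5\lambda)$. There exist $u$ and $A\succ0$ with*
$$\{x:\|x-u\|_A\le1\}\subseteq K'\subseteq\{x:\|x-u\|_A\le7\}.$$
*Every such $A$ satisfies $A\succeq I$ and $(\mu/392)A\preceq H\preceq10\lambda A$.*

*Proof.* Let $A_0=4(H+\lambda I)/\lambda$. If $\|z\|_{A_0}\le1$, then $\|z\|\le1/2$ and $\theta+z\in S(\lambda)$. If $\theta+z\in S(5\lambda)$, then $\|z\|_{A_0}^2\le40+9$. Thus $(\theta,A_0)$ is one valid pair.

Let $(u,A)$ be any valid pair. Its inner ellipsoid lies in $\mathbb B$, so $A\succeq I$. For $\|z\|_A\le1$,
$$\|z\|_H^2=f(u+z)+f(u-z)-2f(u)\le10\lambda.$$
For $\|z\|_{A_0}\le1$, both points $\theta\pm z$ lie in $K'$, so $\|z\|_A\le7$. Hence $A\preceq49A_0\preceq392H/\mu$. ∎

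## 5 Analysis of Localization

**Theorem 4.** *Under Assumption 1, the following holds with probability at least $1-1/T$. The total excess loss of Algorithm 1 is $O(d^2d_T/\lambda)$ and, if it finishes, its output satisfies $S(\lambda)\subseteq K'\subseteq S(5\lambda)$.*

The estimation error over all of $K_{j-1}$ is controlled by the operator norm of a random matrix. This saves a factor of $d$ in samples over a Frobenius norm bound.

*Proof.* Write $f(x)=\tilde x^\top F\tilde x$ with $F$ symmetric. Polarization gives $G_{ik}=\tilde p_i^\top F\tilde p_k$, and therefore $f(x)=c(x)^\top Gc(x)$. Consequently,
$$\sup_{K_{j-1}}|\hat f-f|\le\|\hat G-G\|.$$
Given the earlier phases, the entries of $\hat G-G$ are independent $N(0,9/(2N_j))$. An $m\times m$ standard Gaussian matrix $Z$ satisfies
$$\mathbb P(\|Z\|>2\sqrt m+s)\le e^{-s^2/2}\tag{3}$$
and $\mathbb E\|Z\|\le2\sqrt m$ (Davidson and Szarek, 2001). Taking $s=2\sqrt{\log T}$ shows that $\|\hat G-G\|\le\lambda_j$ with probability at least $1-T^{-2}$. At most $T$ phases start, so with probability at least $1-1/T$ this holds in every completed phase.

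On that event we show by induction that $S(\lambda_j)\subseteq K_j\subseteq S(5\lambda_j)$. The case $j=0$ follows from Assumption 1, since $\lambda_0\ge1$. In phase $j$, the minimum of $\hat f$ on $K_{j-1}$ is within $\lambda_j$ of $f^\star$. Every point of $S(\lambda_j)$ is therefore retained, and every retained point lies in $S(5\lambda_j)$. The latter set is convex, so it contains $K_j$.

Phase $j$ has $3m^2N_j$ rounds, each with excess loss at most $10\lambda_j$. Its cost is $O(d^2d_T/\lambda_j)$, and these costs sum geometrically. ∎

## 6 Regret Analysis

We first treat arbitrary convex bodies.

**Theorem 5.** *For every convex body $K$, there is a policy such that every loss satisfying Assumption 1 has*
$$R_T(f)\lesssim d^{5/4}\sqrt T+d\sqrt{T\log T}.$$

Localization becomes more expensive as $\lambda$ decreases, while the second stage becomes cheaper. The next lemma quantifies the second effect.

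**Lemma 6.** *Let $f$ be a convex quadratic with $\max_{K'}f-\min_{K'}f\le\omega$, for a known $\omega\in(0,5]$. There is a policy on $K'$ with regret $O\big(\omega^{1/3}(dT)^{2/3}+d\sqrt{T\log T}\big)$.*

*Proof.* Set $\beta=(\omega^2dT)^{1/3}$ and $\eta=\sqrt{(\beta+d\log T)/(dT)}$. The claimed bound has order $\eta dT$, so it is trivial if $\eta m>1/2$. Otherwise run Algorithm 2. It suffices to bound the regret of $T$ full iterations.

Since $f$ is quadratic,
$$Y_t=\langle\nabla f(\bar x_t),X_t-\bar x_t\rangle+N(0,26).$$
The matrix $M_t$ is the conditional second moment of $X_t-\bar x_t$. Thus $\hat g_t$ is conditionally unbiased for $\nabla f(\bar x_t)$. The definition of $Y_t$ also shows that its mean, given $X_t$ and the past, has absolute value at most $4\omega$.

Let $x^\star$ minimize $f$ on $K'$. Let $q$ be uniform on $(1-1/T)x^\star+K'/T$, with mean $u$. Then $f(u)\le f(x^\star)+\omega/T$. By Lemma 2, $\pi_1\ge e^{-\beta/2}/\operatorname{vol}(K')$, so $\mathrm{KL}(q\|\pi_1)\le\beta/2+d\log T$. Telescoping the normalizing constants of $\pi_t$ and applying Jensen's inequality under $q$ gives
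$$\eta\sum_t\langle\hat g_t,\bar x_t-u\rangle\le\frac\beta2+d\log T+\sum_t\log\int e^{-a_t(x)Y_t}\pi_t(x)\,dx,\tag{4}$$
where $a_t(x)=\eta(x-\bar x_t)^\top M_t^{-1}(X_t-\bar x_t)$.

Lemma 2 gives $|a_t|\le\eta m/\gamma=1$ on $K'$. Moreover, $\int a_t\pi_t=0$. The $t$-th logarithm in (4) is therefore at most $Y_t^2e^{|Y_t|}\int a_t^2\pi_t$. Average first over the noise and then over $X_t$. The result is at most an absolute constant times
$$\eta^2\operatorname{tr}(M_t^{-1}\Sigma_t)\le2\eta^2d.$$
Unbiasedness and convexity now yield
$$\mathbb E\sum_t\big(f(\bar x_t)-f(x^\star)\big)\lesssim\frac{\beta+d\log T}\eta+\eta dT.$$

It remains to account for the other two queries. By the Brascamp–Lieb inequality (1976), a density proportional to $e^{-\varphi}$ on a convex set, with $\nabla^2\varphi\succeq A\succ0$, has covariance at most $A^{-1}$. Hence $\Sigma_t\preceq\Gamma(p_1)/\beta$. By Lemma 2,
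$$\mathbb E[f(X_t)-f(\bar x_t)]\le\tfrac12\mathbb E\operatorname{tr}(H\Sigma_t)+\gamma\omega\le4m\omega/\beta+\gamma\omega.$$
Convexity bounds the loss of the midpoint by the average loss of the endpoints. The total regret is $O(\eta dT+\omega dT/\beta)$, as claimed. ∎

*Proof of Theorem 5.* Let $\lambda=d\,d_T^{3/4}/\sqrt T$. If $\lambda\le1$, run Algorithm 1 and then apply Lemma 6 with $\omega=5\lambda$. The failure event in Theorem 4 contributes $O(1)$. Hence
$$R_T(f)\lesssim\frac{d^2d_T}\lambda+\lambda^{1/3}(dT)^{2/3}+d\sqrt{T\log T}\lesssim d\,d_T^{1/4}\sqrt T+d\sqrt{T\log T}.$$
If $\lambda>1$, Lemma 6 on $K$ gives the same bound. Finally, $d_T^{1/4}\lesssim d^{1/4}+\sqrt{\log T}$. ∎

On the ball, gradient descent can replace Algorithm 2. This exploits strong convexity and removes the logarithm.

**Theorem 7.** *For $\mu\in[0,1]$ and $T\le e^d$, we have $\mathscr R_T(\mathcal Q(\mu))\lesssim\Psi$.*

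The following lemma is a version of a standard analysis (Agarwal et al., 2010; Akhavan et al., 2020). We prove it to track the dependence on curvature.

**Lemma 8.** *Let $\mathcal X$ be compact and convex, with diameter at most $14$. On $\mathcal X+\mathbb B/2$, let $f$ be $a$-strongly convex with $b$-Lipschitz gradient, where $0<a\le b\le10$. Suppose $\nabla f(\theta)=0$ for some $\theta\in\mathcal X$. There is a policy on $\mathcal X+\mathbb B/2$ with regret $O(d\sqrt{bT/a})$.*

*Proof.* Let $t_0=16d^2/(ab)$ and $h_t^2=d/\sqrt{ab(t+t_0)}\le1/4$. At $u_t\in\mathcal X$, draw $\xi_t$ uniformly from the unit sphere and observe $y_\pm$ at $u_t\pm h_t\xi_t$. Update
$$\hat g_t=\frac{d(y_+-y_-)}{2h_t}\xi_t,\qquad u_{t+1}=\operatorname{proj}_{\mathcal X}\Big(u_t-\frac{\hat g_t}{a(t+t_0)}\Big).$$
The conditional mean of $\hat g_t$ is $\nabla f_t(u_t)$, where $f_t(u)$ averages $f$ over $u+h_t\mathbb B$ (Flaxman et al., 2005). The function $f_t$ is $a$-strongly convex, and $f\le f_t\le f+bh_t^2/2$. Since $f-f(\theta)\lesssim b$ on the domain, $\mathbb E\|\hat g_t\|^2\lesssim d^2/h_t^2$.

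With $\Delta_t=\mathbb E\|u_t-\theta\|^2$, nonexpansiveness of the projection gives
$$\mathbb E[f_t(u_t)-f_t(\theta)]\le\frac a2\big[(t+t_0-1)\Delta_t-(t+t_0)\Delta_{t+1}\big]+\frac{\mathbb E\|\hat g_t\|^2}{2a(t+t_0)}.$$
Smoothing and perturbation add $O(bh_t^2)$ per iteration. Summing gives regret $O(d^2/b+d\sqrt{bT/a})$. The regret is also $O(bT)$, and $\min\{d^2/b,bT\}\le d\sqrt T$. ∎

*Proof of Theorem 7.* First let $\mu>0$, and allow $\mu I\preceq H\preceq2I$. Lemma 8 with $\mathcal X=\mathbb B/2$ gives regret $O(d\sqrt{T/\mu})$.

Alternatively, run Algorithm 1 with $\lambda\in[\mu,1]$, and select $A$ from $K'$ as in Lemma 3. Apply Lemma 8 in the norm $\|\cdot\|_A$, with $\mathcal X=K'\cap(\mathbb B/2)$, $a=\mu/392$ and $b=10\lambda$. The queries are feasible because $A\succeq I$. On the failure event, play arbitrarily if these objects do not exist. Since $d_T\le2d$, the regret is
$$O\big(d^3/\lambda+d\sqrt{\lambda T/\mu}\big).$$
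Choose $\lambda=\max\{\mu,(d^4\mu/T)^{1/3}\}$, and use the first policy if this exceeds one. The better of the two policies has regret at most a constant times
$$\min\big\{d\sqrt{T/\mu},\ d\sqrt T+d^{5/3}(T/\mu)^{1/3}\big\}.\tag{5}$$

Now let $f\in\mathcal Q(0)$ and $\nu\in(0,1]$. The learner can simulate $f+\nu\|x\|^2/2$, whose minimizer $(H+\nu I)^{-1}H\theta$ lies in $\mathbb B/2$. This gives (5) with $\nu$ in place of $\mu$, at an extra cost of $O(\nu T)$. The choices $\nu=(d^2/T)^{1/3}$ and $\nu=d^{5/4}/\sqrt T$ give the second and third terms of (2). If either choice exceeds one, the trivial bound $O(T)$ gives that term. ∎

## 7 A Matching Lower Bound on Regret

Split $x=(v,z)\in\mathbb R^n\times\mathbb R^{n'}$, with $n=\lfloor d/2\rfloor$ and $n'=d-n$. For $0<\nu\le\lambda$, let $\mathcal H(\lambda,\nu)$ consist of the losses
$$f(v,z)=\frac\lambda2\|z-Wv\|^2+\frac\nu2\|v\|^2-\langle g,v\rangle,\qquad\|W\|\le1,\quad\|g\|^2\le\frac{\nu^2}{128}.$$
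The minimizer $\theta=(g,Wg)/\nu$ has norm at most $1/8$. The inequalities $\|z-Wv\|^2\le2\|x\|^2$ and $\|x\|^2\le3\|v\|^2+2\|z-Wv\|^2$ give $(\nu/3)I\preceq H\preceq3\lambda I$. Moreover,
$$f(x)-f^\star=\frac\lambda2\|z-Wv\|^2+\frac1{2\nu}\|g-\nu v\|^2.\tag{6}$$

Learning $g$ requires varying $v$ in many directions. Doing so cheaply requires knowing $W$ in those directions. The learner selects them adaptively, so we use a van Trees inequality that permits a data-dependent projection.

**Lemma 9.** *Suppose a random vector $w$ has a compactly supported Lipschitz conditional density $p$ given a $\sigma$-field $\mathcal G$. For any $\mathcal G$-measurable vector $\hat w$ and orthogonal projection $\Pi$,*
$$(\mathbb E\operatorname{tr}\Pi)^2\le\mathbb E\|\Pi(w-\hat w)\|^2\cdot\mathbb E\|\Pi\nabla\log p(w)\|^2.$$

*Proof.* Given $\mathcal G$, integration by parts shows that $\operatorname{tr}\Pi=-\int\langle\Pi(w-\hat w),\nabla p(w)\rangle\,dw$. Take expectations and apply Cauchy–Schwarz. ∎

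**Lemma 10.** *For $0<\nu\le\lambda$, the minimax regret of $\mathcal H(\lambda,\nu)$ on $\mathbb B$ satisfies (1). In addition, $\mathscr R_T(\mathcal Q(1))\gtrsim\min\{T,d\sqrt T\}$.*

The second assertion is Shamir's (2013) bound. We include its short proof for completeness.

*Proof.* We draw $W$ and $g$ independently, as follows.

Give $W$ the density
$$\rho(W)\propto e^{-32d\|W\|_F^2}\,\zeta(\|W\|)^2,\qquad\zeta(s)=\min\{1,(2-2s)_+\}.$$
Under the Gaussian factor alone, $\mathbb E\|W\|\le1/4$, so $\mathbb E\zeta^2\ge1/2$. The map $W\mapsto\zeta(\|W\|)$ is $2$-Lipschitz in Frobenius norm. It follows that
$$\mathbb E_\rho\|\nabla\log\rho\|_F^2\le2(128\,d\,nn'+32)\le72d^3.$$

Give the coordinates of $g$ independent densities $\rho_\delta(s)\propto\cos^4(\pi s/(2\delta))$ on $[-\delta,\delta]$, where
$$\delta^2=\min\big\{\sqrt{\lambda\nu/T},\ \nu^2/(64d)\big\}.$$
Extended by zero, $\rho_\delta$ is $C^2$ and log-concave. Also, $\mathbb E[-(\log\rho_\delta)'']=4\pi^2/(3\delta^2)\le14/\delta^2$. The resulting loss always belongs to $\mathcal H(\lambda,\nu)$.

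Fix a policy, and let $R$ be its Bayes regret. Let $\mathcal D$ consist of its seed and observations. Put $V=\sum_tv_tv_t^\top$. Let $P$ project onto the eigenspaces of $V$ with eigenvalue above $\delta^{-2}$, and let $k=\operatorname{tr}P$.

*Step 1: the explored directions.* Let $\hat W=(\sum_tz_tv_t^\top)V^+$ be the least squares fit to the actions. Orthogonality of its residuals gives
$$\sum_t\|z_t-Wv_t\|^2\ge\operatorname{tr}\big((W-\hat W)V(W-\hat W)^\top\big)\ge\delta^{-2}\|(W-\hat W)P\|_F^2.$$
By (6), $\mathbb E\|(W-\hat W)P\|_F^2\le2\delta^2R/\lambda$.

Given $(\mathcal D,g)$, the gradient of the log posterior of $W$ is
$$\nabla\log\rho(W)-\lambda\sum_t\varepsilon_t(z_t-Wv_t)v_t^\top.$$
Under the joint law, the summands are martingale differences given $(W,g)$. Since $\|v_t\|\le1$, equation (6) bounds the second moment of this gradient by $72d^3+2\lambda R$. Right multiplication by $P$ is an orthogonal projection of rank $n'k$. Lemma 9 gives
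$$(n'\,\mathbb Ek)^2\le\frac{2\delta^2R}\lambda\,(72d^3+2\lambda R).\tag{7}$$

*Step 2: the unexplored directions.* Let $Q=I-P$, and let $p$ be the posterior of $g$ given $(\mathcal D,W)$. On the interior of its support,
$$-\nabla^2\log p=V+\operatorname{diag}\big(-(\log\rho_\delta)''(g_i)\big).$$
Since $\int\nabla^2p=0$ and $\operatorname{tr}(QV)\le n/\delta^2$,
$$\mathbb E\|Q\nabla\log p\|^2=\mathbb E\operatorname{tr}(-Q\nabla^2\log p)\le15n/\delta^2.$$
Apply Lemma 9 with $\hat w=\nu v_t$ and average over $t$. By (6),
$$(n-\mathbb Ek)^2\le\frac{2\nu R}T\cdot\frac{15n}{\delta^2}.\tag{8}$$

*Step 3: combining the bounds.* If $\mathbb Ek\ge n/2$, then (7) forces $R\ge d^3/\lambda$ or $R\gtrsim\lambda d/\delta^2$. Otherwise, (8) forces $R\gtrsim Td\delta^2/\nu$. Substituting $\delta$ proves (1).

For the second assertion, take $f(x)=\|x\|^2/2-\langle g,x\rangle$, with $g\sim\rho_\delta^{\otimes d}$ and $\delta^2=\min\{1/(4d),T^{-1/2}\}$. Here $2R=\mathbb E\sum_t\|x_t-g\|^2$, so $\mathbb E\sum_t\|x_t\|^2\le4R+2d\sqrt T$. Lemma 9 with $\Pi=I$ gives
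$$Td^2\le2R\,\big(14d/\delta^2+4R+2d\sqrt T\big).$$
Hence $R\gtrsim\min\{T,d\sqrt T\}$. ∎

**Theorem 11.** *For all $d,T\ge2$ and $\mu\in[0,1]$, we have $\mathscr R_T(\mathcal Q(\mu))\gtrsim\Psi$.*

*Proof.* Let $\psi$ be the minimum in (2) with the summand $d\sqrt T$ deleted from the last term. Then $\Psi\le\psi+\min\{T,d\sqrt T\}$. If $\psi\le3d\sqrt T$, the second assertion of Lemma 10 suffices.

Otherwise, set
$$s=\max\{\mu,\psi/T\},\qquad\nu=3s,\qquad\lambda=\frac{s\psi^2}{3d^2T}\ge\nu.$$
The second and fourth terms defining $\psi$ give $s\psi^2\le d^2T$. Thus $3\lambda\le1$ and $\mathcal H(\lambda,\nu)\subseteq\mathcal Q(\mu)$. The third and fifth terms give $s\psi^3\le d^5T$, so $d^3/\lambda\ge3\psi$. Finally, $\nu T\ge3\psi$ and $d\sqrt{\lambda T/\nu}=\psi/3$. Lemma 10 completes the proof. ∎

## 8 Smooth and Strongly Convex Losses

The dependence on $\kappa$ eventually disappears from (2), because distant queries reveal the Hessian of a quadratic. A general smooth loss can confine that information to a small neighborhood of its minimizer.

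**Theorem 12.** *If $1\le\kappa\le\sqrt d$ and $T\ge d^2\kappa^3$, then $\mathscr R_T(\mathcal F(1/\kappa))\asymp d\sqrt{\kappa T}$.*

*Proof.* Lemma 8 gives the upper bound. For the lower bound, fix a smooth radial function $\chi:\mathbb R^d\to[0,1]$ that equals one on $\mathbb B/2$ and zero outside $\mathbb B$. We use the same radial profile in every dimension, so $\|\nabla\chi\|$ and $\|\nabla^2\chi\|$ are bounded by absolute constants. For $q\in\mathcal H(\lambda,\nu)$, define
$$F_q(u)=\chi(u)q(u)+C_1\lambda(\|u\|-1/4)_+^2.$$

On $\mathbb B$, the quantities $|q|$, $\|\nabla q\|$ and $\|\nabla^2q\|$ are $O(\lambda)$. Thus $\|\nabla^2(\chi q)\|\lesssim\lambda$ everywhere. The added term is convex, its gradient is $2C_1\lambda$-Lipschitz, and its Hessian is at least $C_1\lambda I$ outside $\mathbb B/2$. For suitable absolute constants $C_1$ and $C_2$, we conclude that:

- $F_q$ is $(\nu/3)$-strongly convex, has $C_2\lambda$-Lipschitz gradient, and has the same minimizer and minimum as $q$;
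- $F_q\ge q$ on $\mathbb B/2$, and $F_q\ge\max_{\mathbb B}q$ outside $\mathbb B/2$.

If $\kappa<3C_2$, the second assertion of Lemma 10 suffices. Otherwise, choose
$$\lambda=\frac{d\kappa^{3/2}}{C_2\sqrt T},\qquad\nu=\frac{3C_2\lambda}\kappa\le\lambda,\qquad r=\sqrt{C_2\lambda}\le1.$$
Then $x\mapsto F_q(x/r)$ belongs to $\mathcal F(1/\kappa)$.

A policy for this class yields a policy for $\mathcal H(\lambda,\nu)$. To answer its query $x$, put $u=x/r$. Query $q$ at $u$ if $u\in\mathbb B$, and at $0$ otherwise. Given the observation $y$ and a fresh standard normal $\varepsilon'$, return
$$\chi(u)y+\sqrt{1-\chi(u)^2}\,\varepsilon'+C_1\lambda(\|u\|-1/4)_+^2.$$
This response has law $N(F_q(u),1)$. By the two properties above, the excess loss on $q$ is at most that on $F_q$. Lemma 10 now gives
$$\mathscr R_T(\mathcal F(1/\kappa))\gtrsim\min\{d\sqrt{\kappa T},\ d^2\kappa^{-3/2}\sqrt T\}=d\sqrt{\kappa T}.\qquad∎$$

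## 9 The Leading Constant in High Dimension

**Theorem 13.** *Fix $\mu\in(0,1]$. Let $d\to\infty$ with $T/d^2\to\infty$. Then*
$$\frac{\mathscr R_T(\mathcal Q(\mu))}{d\sqrt T}\longrightarrow\begin{cases}\dfrac{\kappa+1}{2\sqrt\kappa},&\text{if }T/d^4\to0,\\[2mm]1,&\text{if }T/d^4\to\infty.\end{cases}$$

In the first regime, a policy with small regret cannot align its exploration with the eigenvectors of $H$. Its regret is then at least about $\sqrt{T\operatorname{tr}H\operatorname{tr}H^{-1}}$. The upper bounds use iterate averaging (Polyak and Juditsky, 1992). Constants in the proof may depend on $\mu$ and on a fixed small $\epsilon>0$, which tends to zero at the end.

*Proof of the lower bounds.* Let $H=ODO^\top$, with $O$ Haar distributed on the orthogonal group. In the first regime, the diagonal matrix $D$ has $\lfloor d/2\rfloor$ entries equal to $\mu$ and the rest equal to $1$. In the second, $D=I$. Independently draw $g\sim N(0,I/\alpha)$, where $\alpha=\epsilon\sqrt T$. Let $f(x)=x^\top Hx/2-\langle g,x\rangle$ and $\theta=H^{-1}g$.

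Fix a policy and put $R=\frac12\mathbb E\sum_t\|x_t-\theta\|_H^2$. Since $d=o(\sqrt T)$, the event $\|g\|>\mu/2$ contributes $O(Te^{-c\sqrt T})=o(1)$ to $R$. Outside this event, $f\in\mathcal Q(\mu)$. It therefore suffices to bound $R$ from below. We may assume $R\le d\sqrt{\kappa T}$, which gives
$$\mathbb E\sum_t\|x_t\|^4\le\mathbb E\sum_t\|x_t\|^2\le4\kappa R+2T\,\mathbb E\|\theta\|^2=O(d\sqrt T).\tag{9}$$

*Step 1: regret in terms of the design.* Let $\bar x$ be the average action and $\Lambda=\sum_t(x_t-\bar x)(x_t-\bar x)^\top$. Given the data and $H$, the covariance of $g$ is $C=(\alpha I+\Lambda+T\bar x\bar x^\top)^{-1}$. Hence
$$2R=\mathbb E\operatorname{tr}(H\Lambda)+T\,\mathbb E\|\bar x-\theta\|_H^2\ge\mathbb E\operatorname{tr}(H\Lambda)+T\,\mathbb E\operatorname{tr}(H^{-1}C).$$
Form $A$ from $\Lambda$ by replacing each eigenvalue $\ell$ with $\epsilon+\min\{\ell/\sqrt T,1/\epsilon\}$. Then $\|A\|$ and $\|A^{-1}\|$ are $O(1)$, and
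$$\Lambda\succeq\sqrt T(A-\epsilon I),\qquad\sqrt T(\alpha I+\Lambda)^{-1}\succeq A^{-1}-\epsilon I.$$
The matrix $(\alpha I+\Lambda)^{-1}-C$ has rank at most one and norm at most $1/\alpha$. Therefore
$$\frac{2R}{\sqrt T}\ge\mathbb E\big[\operatorname{tr}(HA)+\operatorname{tr}(H^{-1}A^{-1})\big]-\epsilon d(1+\kappa)-\kappa/\epsilon.\tag{10}$$

*Step 2: decoupling the design from $H$.* For $(B,M)$ equal to $(A,H)$ or $(A^{-1},H^{-1})$, put
$$\varphi=\operatorname{tr}(BM)-\operatorname{tr}B\operatorname{tr}M/d.$$
We claim that $\mathbb E\varphi=o(d)$. In the second regime $\varphi=0$, so consider the first.

For $i<j$, let $E_{ij}=e_ie_j^\top-e_je_i^\top$. Let $\partial_{ij}$ differentiate along $O\mapsto e^{sE_{ij}}O$, with the data and $g$ fixed. Then $\partial_{ij}M$ is the commutator $[E_{ij},M]$. Direct calculation gives
$$\sum_{i<j}E_{ij}^2=-(d-1)I,\qquad\sum_{i<j}E_{ij}ME_{ij}=M-(\operatorname{tr}M)I.$$
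It follows that $\sum_{i<j}\partial_{ij}^2\varphi=-2d\varphi$. Integrating by parts against Haar measure,
$$2d\,\mathbb E\varphi=\sum_{i<j}\mathbb E[(\partial_{ij}\varphi)\,L_{ij}],\qquad L_{ij}=\tfrac12\sum_t\varepsilon_t\,x_t^\top[E_{ij},H]x_t,$$
where $L_{ij}$ is the derivative of the log likelihood. For any symmetric $X$ and $M$,
$$\sum_{i<j}\big(\operatorname{tr}(X[E_{ij},M])\big)^2=2\|[M,X]\|_F^2\le8\|M\|^2\|X\|_F^2.$$
Thus $\sum_{i<j}(\partial_{ij}\varphi)^2=O(d)$ and $\sum_{i<j}\mathbb EL_{ij}^2\le2\,\mathbb E\sum_t\|x_t\|^4$. Cauchy–Schwarz and (9) give $|\mathbb E\varphi|=O(T^{1/4})=o(d)$.

*Step 3: conclusion.* Insert Step 2 into (10). Since $\operatorname{tr}A\operatorname{tr}A^{-1}\ge d^2$, the arithmetic–geometric mean inequality yields
$$\frac R{d\sqrt T}\ge\frac{\sqrt{\operatorname{tr}D\operatorname{tr}D^{-1}}}d-\frac{\epsilon(1+\kappa)}2-o(1).$$
In each regime, the first term converges to the claimed limit. ∎

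*Proof of the upper bounds.* The learner first obtains a matrix $B$ and a number $a\in(0,1]$ with $\mu I\preceq B\preceq2I$ and $aB\preceq H\preceq B$. In the first regime, take $B=I$ and $a=\mu$.

In the second regime, estimate every entry
$$H_{ik}=4\big[f(\tfrac{e_i+e_k}2)-f(\tfrac{e_i}2)-f(\tfrac{e_k}2)+f(0)\big]$$
from $O(d_T)$ fresh observations, and symmetrize. By (3), this achieves $\|\hat H-H\|\le\epsilon\mu$ with probability at least $1-1/T$. The cost, including the failure event, is $O(d^2d_T)=o(d\sqrt T)$. Take $B=\hat H+\epsilon\mu I$ and $a=1/(1+2\epsilon)$.

Condition on a valid $B$, and define
$$h=\sqrt\mu/8,\qquad J=\big\lceil(\sqrt T/d)^{2/3}\big\rceil,\qquad N=\big\lceil\sqrt{T/a}/(2h^2J)\big\rceil.$$
Then $w:=2NJh^2=(1+o(1))\sqrt{T/a}$. Also, $N/d\to\infty$, $N\ge cT^{1/6}$ and $N+Jd=o(\sqrt T)$.

Start at $u_0=0$. For $j=0,\dots,J-1$, play each of the $2d$ points $u_j\pm hB^{-1/2}e_i$ for $N$ rounds. Central differences give
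$$\hat g_j=B^{-1/2}\nabla f(u_j)+\xi_j,$$
where the $\xi_j$ are independent centered Gaussians with covariance $I/(2Nh^2)$. Set $u_{j+1}=u_j-B^{-1/2}\hat g_j$. Afterwards, play $\bar u=J^{-1}\sum_{j<J}u_j$ in all remaining rounds.

We first ignore feasibility. Put $\tilde H=B^{-1/2}HB^{-1/2}$, whose spectrum lies in $[a,1]$, and $r_j=B^{1/2}(u_j-\theta)$. Then
$$r_{j+1}=(I-\tilde H)r_j-\xi_j.\tag{11}$$
Thus $r_j$ is Gaussian, with geometrically decaying mean and covariance of norm $O(1/N)$. In particular, $\sum_{j<J}\mathbb E\|r_j\|^2=O(1+Jd/N)$. The exploration rounds cost
$$\tfrac w2\operatorname{tr}\tilde H+O(dN+Jd^2)=\tfrac w2\operatorname{tr}\tilde H+o(d\sqrt T).$$

Averaging (11) gives $\tilde H\bar r=(r_0-r_J)/J-\bar\xi$. The first term has second moment $O(J^{-2})=o(d/\sqrt T)$, and $\bar\xi$ has covariance $I/w$. Since $f(\bar u)-f^\star=\frac12\|\tilde H\bar r\|^2_{\tilde H^{-1}}$, the remaining rounds cost at most $\frac T{2w}\operatorname{tr}\tilde H^{-1}+o(d\sqrt T)$. Up to $o(d\sqrt T)$, the total is at most
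$$\frac{\sqrt T}2\operatorname{tr}\Big(\frac{\tilde H}{\sqrt a}+\sqrt a\,\tilde H^{-1}\Big)\le\frac{1+a}{2\sqrt a}\,d\sqrt T.$$
This gives both constants.

To ensure feasibility, play $0$ from the first time some $\|u_j\|$ exceeds $7/8$. The perturbations have norm at most $1/8$, so all actions lie in $\mathbb B$. The unmodified iterates have means $\theta-(I-B^{-1}H)^j\theta$. These have norm at most $1/2$ in the first regime, and at most $3/4$ in the second when $\epsilon$ is small. Gaussian concentration bounds the probability of a modification by $O(Je^{-cN})=o(1/T)$, so it adds $o(1)$ to the regret. ∎

## 10 Conclusions and Future Work

Convex quadratic bandits have dimension exponent $5/4$. The excess over linear bandits comes from the unknown Hessian: the learner must either explore in costly directions or pay to identify the cheap ones. The same trade-off gives the phase diagram (2), the necessity of $\sqrt\kappa$ for smooth losses, and the change in the leading constant at $T\asymp d^4$.

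Several questions remain. We have not given a polynomial-time implementation of Algorithm 1, and our upper bounds do not cover adversarial losses. Theorem 12 leaves the range $\kappa>\sqrt d$ open. Theorem 13 does not determine the constant when $T/d^4$ has a finite positive limit.
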